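# Meeting Times of Coupled Multinomial Hamiltonian Monte Carlo without Convexity or Drift Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Hamiltonian Monte Carlo (HMC) gives unbiased estimators when its two chains meet quickly enough. Xu, Fjelde, Sutton and Ge (2021) obtained geometric tails for the meeting time of coupled multinomial HMC. They assumed small tuning parameters and a drift towards a region where the potential is strongly convex. In this paper, we determine the tails for the same algorithm without these assumptions. For every continuously differentiable potential and every tuning, the tail from independent stationary starts agrees with the autocovariance of a single indicator function, up to constants, a linear change of time and a geometric remainder. For potentials with bounded Hessian, the tails are geometric if and only if the target satisfies a Poincaré inequality. In that case we give an explicit rate. It is exponential in the dimension, and we show that no Markovian coupling of the sampler avoids this.

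## 1 Introduction

Markov chain Monte Carlo (MCMC) approximates expectations under a distribution $\pi$ on $\mathbb R^d$ by averaging along a $\pi$-invariant chain. A chain started away from equilibrium gives biased averages. Jacob et al. (2020) remove the bias by running two coupled chains until they coincide. The cost and the variance of their estimator are controlled by the tails of this *meeting time* $\tau$.

Heng and Jacob (2019) built such a coupling for Metropolis HMC, and Xu et al. (2021) did so for multinomial HMC. Both mix HMC with occasional coupled random-walk steps. The main theorem of Xu et al. (their Theorem 4.1) states that $\mathbb P(\tau>n)\le C_0\kappa_0^n$ for unspecified $C_0$ and $\kappa_0<1$. It assumes a Lipschitz gradient, strong convexity on a compact set $S$, and a drift function with a large level set inside $S$. The step size, the trajectory length and the random-walk scale must all be small enough. These hypotheses leave out multimodal and heavy-tailed targets, and they do not say when the conclusion fails.

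We keep the algorithm unchanged and replace the hypotheses by exact criteria. First, we bound the tail of $\tau$ from both sides for every target, whether the decay is geometric, polynomial or irregular (Theorem 3.1). Second, when the Hessian is bounded, we prove that geometric tails are equivalent to a Poincaré inequality for $\pi$, and we make the rate explicit (Theorem 3.2). Whether the tails are geometric then depends neither on the tuning nor on how the HMC steps are coupled. Finally, we show that the exponential dependence of this rate on $d$ is necessary (Proposition 3.1).

## 2 Background

### 2.1 Unbiased estimation from coupled chains

Let $K$ be a $\pi$-invariant kernel. A *Markovian coupling* $\bar K$ is a kernel on pairs $(x,y)$ with marginals $K(x,\cdot)$ and $K(y,\cdot)$. We require that it keeps equal states equal.

Draw $(X_0,Y_0)$ from a coupling $\bar\pi_0$ of $\pi_0$ with itself, draw $X_1\sim K(X_0,\cdot)$, and evolve $\bar X_n=(X_{n+1},Y_n)$ by $\bar K$. The meeting time is $\tau=\inf\{n\ge1:X_n=Y_{n-1}\}$. We write $D_j=\|\pi_0K^j-\pi\|_{\rm TV}$.

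Two elementary facts will be used. The pair $\bar X_j$ can be modified, on an event of probability at most $2D_j$, so that both of its marginals become $\pi$. Hence
$$
\mathbb P(\tau>j+n)\le 2D_j+\sup\mathbb P_{\rm st}(\tau>n),\tag{1}
$$
where the supremum is over all laws of $\bar X_0$ with both marginals equal to $\pi$.

Next, let $\bar\pi_0=\pi\otimes\pi$ and $0\le f\le1$. The coupling inequality gives
$$
\mathbb P(\tau>n)\ge \mathbb E|K^nf(X_1)-K^nf(Y_0)|\ge \operatorname{Var}_\pi(K^nf).\tag{2}
$$

### 2.2 Multinomial HMC

Throughout, $\pi$ has density $e^{-U}$ with $U\in C^1(\mathbb R^d)$, and $\mathcal E(q,p)=U(q)+|p|^2/2$. The leapfrog orbit $z_\ell=(q_\ell,p_\ell)$, $\ell\in\mathbb Z$, with step size $\varepsilon$ is defined by
$$
p_{\ell+1/2}=p_\ell-\tfrac\varepsilon2\nabla U(q_\ell),\quad q_{\ell+1}=q_\ell+\varepsilon p_{\ell+1/2},\quad p_{\ell+1}=p_{\ell+1/2}-\tfrac\varepsilon2\nabla U(q_{\ell+1}).
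$$
From $q_0=x$, the multinomial kernel $H$ draws $p_0\sim\mathcal N(0,I)$ and a uniform $L_{\rm f}\in\{0,\dots,L\}$. It selects $\ell\in\{L_{\rm f}-L,\dots,L_{\rm f}\}$ with probability proportional to $e^{-\mathcal E(z_\ell)}$ and returns $q_\ell$ (Betancourt, 2017). This kernel is $\pi$-reversible.

### 2.3 The coupled mixture kernel

Let $R$ be the random-walk Metropolis–Hastings (RWMH) kernel whose proposal density $\gamma_x$ is that of $\mathcal N(x,\sigma^2I)$. Its coupling $\bar R$ proposes a common point with sub-probability density $\min(\gamma_x,\gamma_y)$. Otherwise it draws the two proposals independently from the normalised residuals $(\gamma_x-\gamma_y)_+$ and $(\gamma_y-\gamma_x)_+$. One uniform variable decides both acceptances. We study
$$
K=(1-\alpha)H+\alpha R,\qquad \bar K=(1-\alpha)\bar H+\alpha\bar R .
$$
The parameters $\varepsilon,\sigma>0$, $L\ge1$ and $\alpha\in(0,1)$ are arbitrary, and $\bar H$ is any Markovian coupling of $H$. This includes both kernels of Xu et al. (2021), which share the momentum and couple the indices maximally or by $W_2$-optimal transport.

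Inner products of functions are taken in $L^2(\pi)$. Both $\gamma_x(y)$ and $\min(\pi(x),\pi(y))$ are positive semidefinite kernels, so $\langle f,Rf\rangle\ge0$ (Baxendale, 2005). Consequently
$$
\operatorname{spec}(K)\subset[\alpha-1,1].\tag{3}
$$

## 3 Theoretical analysis

**Proof sketch.** If each chain spends less than a third of its time outside a large ball, then the two are often in the ball together, however they are coupled. Each joint visit gives the RWMH step a chance to merge them. The problem therefore reduces to an occupation time of one chain. We control it with a regeneration scheme that preserves reversibility. The spectral theorem then supplies the regularity needed for a large deviation bound, and it also relates regeneration times to an autocovariance. For the Poincaré criterion we compare Dirichlet forms in both directions.

### 3.1 General tails via reversible regeneration

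Fix a bounded Borel set $A$ with $\pi(A)>0$, and define
$$
\varrho(n)=\operatorname{Var}_\pi(K^n1_A)=\operatorname{Cov}_\pi\big(1_A(X_0),1_A(X_{2n})\big).
$$
Because of the RWMH component, there is $\delta\in(0,\alpha/2]$ for which
$$
Q(x,dy)=K(x,dy)-\delta1_A(x)1_A(y)\pi(dy)
$$
is a nonnegative kernel. It is self-adjoint, and by (3) its spectrum lies in $[\alpha/2-1,1]$. Put
$$
g=1-Q1=\delta\pi(A)1_A,\qquad \bar g=\pi(g),\qquad h(n)=\langle1,Q^n1\rangle .
$$
Then $Kf=Qf+g\langle g,f\rangle/\bar g$. Thus a chain at $x$ regenerates with probability $g(x)$, in which case its next state has law $g\pi/\bar g$ (Nummelin, 1978).

Under stationarity, the first regeneration time $\xi_0$ and the subsequent i.i.d. cycle lengths $\xi_1,\xi_2,\dots$ satisfy
$$
\mathbb P(\xi_0>n)=h(n),\qquad \mathbb P(\xi_1>n)=\frac{h(n)-h(n+1)}{\bar g}.\tag{4}
$$

**Lemma 3.1.** *There is a ball $G$ such that the stationary chain satisfies, for all $n\ge24$,*
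$$
\mathbb P\big(\#\{0\le i<n:X_i\notin G\}\ge n/3\big)\le(2+48/\bar g)\,h(\lfloor n/24\rfloor).
$$

*Proof.* Since $Q1\ge1/2$, we have $h(s)\ge2^{-s}$. Let $\eta_i\le\xi_i$ be the number of states of cycle $i$ outside $G$. By (4),
$$
\sum_{s\ge0}h(s)^{-1/2}\,\mathbb P(\xi_1>s)\le\frac1{\bar g}\int_0^1u^{-1/2}du<\infty .
$$
As $G$ grows, $\eta_1\to0$ almost surely. By dominated convergence we can fix $G$ so that
$$
\sum_{s\ge0} h(s)^{-1/2}\,\mathbb P(\eta_1>s)\le1/24 .
$$

Let $k=\lfloor n/24\rfloor$ and $t=2k$, and define $\theta\in(0,1/2)$ by $e^{-2\theta t}=h(t)$. The numbers $h(s)$ are the moments of a probability measure on $[-1,1]$, and $t$ is even. Hölder's inequality therefore gives $h(s)\le h(t)^{s/t}$ for $s\le t$, which is to say $e^{\theta s}\le h(s)^{-1/2}$. Hence
$$
\mathbb Ee^{\theta\min(\eta_1,t)}=1+(e^\theta-1)\sum_{s<t}e^{\theta s}\,\mathbb P(\eta_1>s)\le e^{\theta/12}.
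$$
Since $t\le n/12$, Markov's inequality yields
$$
\mathbb P\Big(\sum_{i=1}^n\min(\eta_i,t)\ge n/4\Big)\le e^{-\theta n/6}\le h(t).
$$

The occupation time is at most $\xi_0+\sum_{i=1}^n\eta_i$. It is below $n/3$ unless the last event occurs or one of $\xi_0,\dots,\xi_n$ exceeds $t$. Finally, (4) gives $\mathbb P(\xi_0>t)=h(t)\le h(k)$ and $k\,\mathbb P(\xi_1>2k)\le h(k)/\bar g$, while $n\le48k$. ∎

The function $h$ is defined through the auxiliary kernel $Q$. The next lemma returns to the sampler itself.

**Lemma 3.2.** *There are $c,C>0$ with $h(8n)\le C\varrho(n)+2e^{-cn}$ for all $n\ge0$.*

*Proof.* Let $\mathcal A=I-Q$ and $\mathcal B=I-K$, so that
$$
\mathcal A1=g,\qquad \mathcal B=\mathcal A-g\langle g,\cdot\rangle/\bar g .
$$
Let $\mu_Q$ be the spectral measure of $1$ for $\mathcal A$, and let $\mu_K$ be that of $g-\bar g$ for $\mathcal B$. We claim that, for some $r_0\in(0,1/4]$,
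$$
\mu_K([0,2r])\ge\tfrac14\bar g^2\,\mu_Q([0,r])\qquad(0<r\le r_0).\tag{5}
$$

Put $f=1_{[0,r]}(\mathcal A)1$ and $w=\mu_Q([0,r])$, so that $\|f\|^2=\langle f,1\rangle=w$. Split $g-\bar g=g_{\rm lo}+g_{\rm hi}$ along the spectral subspaces of $\mathcal B$ for $[0,2r]$ and $(2r,2]$. With $u_k=\mathcal B^{-k}g_{\rm hi}$,
$$
\langle u_k,\mathcal A^kf\rangle=\langle u_{k+1},\mathcal B\mathcal A^kf\rangle=\langle u_{k+1},\mathcal A^{k+1}f\rangle-\frac{\langle u_{k+1},g\rangle\langle g,\mathcal A^kf\rangle}{\bar g}.
$$
The terms satisfy
$$
|\langle u_k,\mathcal A^kf\rangle|\le2^{-k}\|g\|\|f\|,\quad 0\le\langle g,\mathcal A^kf\rangle\le r^{k+1}w,\quad \langle u_{k+1},g\rangle=\int_{b>2r}b^{-k-1}\mu_K(db).
$$
Summing over $k\ge0$ gives
$$
|\langle g_{\rm hi},f\rangle|\le\frac w{\bar g}\int_{b>2r}\frac r{b-r}\,\mu_K(db).
$$
The integral tends to zero with $r$, by dominated convergence. On the other hand,
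$$
\bar gw+\langle g_{\rm lo},f\rangle+\langle g_{\rm hi},f\rangle=\langle g,f\rangle\le rw .
$$
So $|\langle g_{\rm lo},f\rangle|\ge\bar gw/2$ for small $r$, and Cauchy–Schwarz proves (5).

Now $h(8n)=\int(1-a)^{8n}\mu_Q(da)$. The interval $(r_0,2-\alpha/2]$ contributes at most $e^{-cn}$. By (5), the interval $[0,r_0]$ contributes at most
$$
e^{-8nr_0}+\int_0^{r_0}8ne^{-8nr}\mu_Q([0,r])\,dr\le e^{-8nr_0}+\frac4{\bar g^2}\int_{[0,2r_0]}e^{-4nb}\mu_K(db).
$$
To finish, use $e^{-2b}\le1-b$ on $[0,1/2]$ and $\int(1-b)^{2n}\mu_K(db)=\delta^2\pi(A)^2\varrho(n)$. ∎

**Theorem 3.1.** *Let $U\in C^1$, let $\varepsilon,L,\sigma,\alpha$ be arbitrary, and let $A$ be any bounded Borel set with $\pi(A)>0$. There are $c,C>0$ such that, for every $\bar H$, every $\bar\pi_0$ and all $j,n\ge0$,*
$$
\mathbb P(\tau>j+n)\le2D_j+C\varrho(\lfloor cn\rfloor)+Ce^{-cn}.
$$
*For $\bar\pi_0=\pi\otimes\pi$,*
$$
\varrho(n)\le\mathbb P(\tau>n)\le C\varrho(\lfloor cn\rfloor)+Ce^{-cn}.
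$$

*Proof.* Take $G$ from Lemma 3.1. Since $U$ is continuous, the probability of meeting in one step from $G\times G$ is at least some $p>0$ that does not depend on $\bar H$.

Suppose each chain is outside $G$ at fewer than $n/3$ of the first $n$ times. Then the pair is in $G\times G$ at more than $n/3$ of them. The strong Markov property gives
$$
\mathbb P_{\rm st}(\tau>n)\le2(2+48/\bar g)\,h(\lfloor n/24\rfloor)+(1-p)^{n/3-1}.
$$
The upper bounds follow from Lemma 3.2 and (1). The lower bound is (2). ∎

This contains Theorem 4.1 of Xu et al. (2021). Their hypotheses give a geometric drift of $K$ towards a compact set, with a $\pi_0$-integrable drift function. Compact sets are small for $K$, so both $D_j$ and $\varrho$ decay geometrically (Meyn and Tweedie, 2009, Chapter 15).

### 3.2 Geometric tails via a Poincaré inequality

We now identify the targets with geometric tails. Only the first assumption of Xu et al. is retained.

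**Assumption 1 (Bounded Hessian).** *$U\in C^2$ and $\|\nabla^2U(x)\|\le\beta$ for all $x$.*

**Condition 1 (Poincaré inequality).** *There is $C_P<\infty$ with $\operatorname{Var}_\pi f\le C_P\int|\nabla f|^2d\pi$ for all bounded Lipschitz $f$.*

The next four lemmas hold under Assumption 1 and are proved in Appendix A. The first transfers functional inequalities from $\pi$ to $R$. Such transfers are known (see Section 4), and we include a short proof to fix the constants.

**Lemma 3.3.** *Let $s^{-2}=\sigma^{-2}+\beta$. For every bounded measurable $f$ there is a Lipschitz $\tilde f$, with values in $[\inf f,\sup f]$, such that*
$$
\|f-\tilde f\|\le3J,\qquad\|\nabla\tilde f\|\le40J/s,\qquad J^2=2e(1+\beta\sigma^2)^{d/2}\langle f,(I-R)f\rangle .
$$

**Lemma 3.4.** *Let $|x-y|\le r$ and $|\nabla U(x)|^2,|\nabla U(y)|^2\le512\beta d$. The pair started at $(x,y)$ meets within $1+r/\sigma$ steps with probability at least $e^{-C\Lambda(r)}$, where $C$ is an absolute constant and*
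$$
\Lambda(r)=\beta r^2+(1+r/\sigma)\log(e/\alpha)+d\log(2d)+\beta\sigma^2d .
$$

**Lemma 3.5.** *Suppose $K$ has norm less than one on the mean-zero subspace $L^2_0(\pi)$. If $\int e^{sU}d\pi_0<\infty$ for some $s\in(0,1)$, then $D_j$ decays geometrically.*

**Lemma 3.6.** *If $\tau$ has geometric tails for some $\bar\pi_0$, then Condition 1 holds.*

**Theorem 3.2.** *Suppose Assumption 1 holds, and fix any $\varepsilon,L,\sigma,\alpha$ and $\bar H$. The following are equivalent.*

1. *The target satisfies Condition 1.*
2. *The meeting time has geometric tails for some $\bar\pi_0$.*
3. *The meeting time has geometric tails whenever $\int e^{sU}d\pi_0<\infty$ for some $s\in(0,1)$. This includes every point mass and every Gaussian $\pi_0$.*

*When they hold, let $v=\operatorname{tr}\operatorname{Cov}(\pi)\le dC_P$. For every $\bar\pi_0$ and all $j,n\ge0$,*
$$
\mathbb P(\tau>j+n)\le2D_j+5e^{-n/t_*},\qquad t_*=(1+C_P/\sigma^2)\,e^{C\Lambda(\sqrt v)},\tag{6}
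$$
*where $C$ is an absolute constant.*

*Proof.* Statement 3 implies statement 2, which implies statement 1 by Lemma 3.6. Assume statement 1. Lemma 3.3 gives $\operatorname{Var}_\pi f\le(3+40\sqrt{C_P}/s)^2J^2$. Since $R$ is positive and $H$ is a contraction,
$$
\|K\|_{L^2_0}\le1-\lambda,\qquad\lambda=\frac{10^{-4}\,\alpha\,(1+\beta\sigma^2)^{-d/2}}{1+C_P(\sigma^{-2}+\beta)}.\tag{7}
$$

Let $\bar x$ be the mean of $\pi$, and let
$$
G=\{x:|x-\bar x|^2\le256v,\ |\nabla U(x)|^2\le512\beta d\}.
$$
Inequality (8) in Appendix A gives $\pi(|\nabla U|^2)\le2\beta d$, so $\pi(G^c)\le1/128$. Take $N=\lceil5/\lambda+1+32\sqrt v/\sigma\rceil$. By Lemma 3.4, a pair in $G\times G$ meets within $N$ steps with probability at least $p=e^{-C\Lambda(32\sqrt v)}$.

For $i\ge1$, the operator $1_{G^c}K^{iN}1_{G^c}$ has norm at most $\pi(G^c)+e^{-5}\le1/64$. A stationary chain is therefore outside $G$ at $l$ prescribed multiples of $N$ with probability at most $64^{-l}$, as in the hitting bound for expander walks (Ajtai et al., 1987). It is outside $G$ at $k/3$ or more of the times $0,N,\dots,(k-1)N$ with probability at most $2^k64^{-k/3}=2^{-k}$. Counting joint visits as before,
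$$
\mathbb P_{\rm st}(\tau>kN+1)\le2\cdot2^{-k}+(1-p)^{k/3}\le3e^{-pk/3}.
$$
Hence $\mathbb P_{\rm st}(\tau>n)\le5e^{-pn/(3N)}$, and $3N/p\le t_*$ for a suitable $C$. Now (1) gives (6), and Lemma 3.5 gives statement 3. ∎

Condition 1 holds for all log-concave targets (Bobkov, 1999) and for bounded perturbations of their potentials. It also holds for finite Gaussian mixtures with a common covariance, such as the one that Xu et al. study numerically. When it fails, Theorem 3.1 can still give the exact order of the tail.

**Corollary 3.1.** *Let $\pi(x)\propto(1+|x|^2)^{-(d+\nu)/2}$ with $\nu>0$, and let $\bar\pi_0=\pi\otimes\pi$. For every tuning and every $\bar H$, there are $c,C>0$ with*
$$
cn^{-\nu/2}\le\mathbb P(\tau>n)\le Cn^{-\nu/2}\qquad(n\ge1).
$$

*Proof.* Cattiaux et al. (2010) show that $\operatorname{Var}_\pi f\le Ct^{-2/\nu}\|\nabla f\|^2+t$ for Lipschitz $f$ with values in $[0,1]$ and $t\in(0,1/4)$. Apply this to $\tilde f$ from Lemma 3.3, with $t=\operatorname{Var}_\pi(f)/4$. This gives
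$$
\langle f,(I-R)f\rangle\ge c(\operatorname{Var}_\pi f)^{1+2/\nu}
$$
for all measurable $f$ with values in $[0,1]$. By (3), $I-K^2\succeq\alpha(I-K)\succeq\alpha^2(I-R)$. Thus $\varrho(n)-\varrho(n+1)\ge c\varrho(n)^{1+2/\nu}$, so $\varrho(n)\le Cn^{-\nu/2}$. Theorem 3.1 gives the upper bound.

For the lower bound take $f(x)=\min\{1,(|x|/\sqrt n-1)_+\}$, whose variance is of order $n^{-\nu/2}$. As $\nabla U$ is bounded, a move has length at most $C(1+|P|)$, where $P$ is the Gaussian vector that it uses. Reversibility then gives
$$
\langle f,(I-K)f\rangle\le Cn^{-1}\pi(|x|\ge\sqrt n).
$$
Jensen's inequality for the spectral measure yields $\operatorname{Var}_\pi(K^nf)\ge(1-C/n)^{2n}\operatorname{Var}_\pi f$ for large $n$. Now use (2). ∎

### 3.3 Dependence on the dimension

Fix $\alpha$, take $\sigma=(\beta d)^{-1/2}$, and let $\kappa=\max(1,\beta C_P)$. Then (7) gives a relaxation time $O(\kappa d)$, whereas (6) gives
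$$
\log t_*=O(\kappa d+d\log d).
$$
If the RWMH residuals are coupled by reflection, the term $d\log d$ disappears (Appendix A.2). The remaining exponential gap between mixing and meeting cannot be closed.

**Proposition 3.1.** *There are absolute constants $\beta_*\ge1$ and $c,T_0,B,d_0>0$ with the following property. For every $d\ge d_0$ there is a smooth target with $\|\nabla^2U\|\le\beta_*$ and $C_P\le2$ such that, whenever*
$$
\varepsilon\le cd^{-1/4},\qquad Bd^{-1/2}\le\varepsilon L\le T_0,\qquad\sigma\le d^{-1/2},\qquad\alpha\le1/2,
$$
*every Markovian coupling of $K$ started from $\pi\otimes\pi$ satisfies $\mathbb P(\tau\le e^{cd})\le e^{-cd}$.*

*Proof.* The target is a Gaussian with a dense precision matrix, perturbed by small fast oscillations in each coordinate. The matrix spreads sparse differences between the chains, and the oscillations amplify spread-out ones. A convex function of the difference records both effects under any coupling. Appendix B gives the complete proof. ∎

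Thus, for a fixed large $\kappa$ and $\sigma=(\beta d)^{-1/2}$, with the other parameters in this range, the worst-case value of $\log\mathbb E\tau$ from stationarity lies between $cd$ and $Cd\log d$ for the kernels of Xu et al. For the best Markovian coupling it is of order exactly $d$.

## 4 Related Work

The closest results are those of Heng and Jacob (2019) and Xu et al. (2021), together with two general criteria. Jacob et al. (2020) derive geometric tails from a geometric drift condition and one-step meeting on a level set. Their criterion already dispenses with convexity once a suitable drift function is known. Middleton et al. (2020) obtain polynomial upper bounds from polynomial drift. Atchadé and Jacob (2024) survey how such conditions are checked case by case, and Douc et al. (2022) deduce properties of the marginal chain from moments of $\tau$. Theorem 3.1 goes from the marginal chain to $\tau$, with no drift function and no regularity assumption on the rate.

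Ergodicity of multinomial and no-U-turn samplers is studied by Durmus et al. (2023) and Gruffaz et al. (2026). Mixing bounds for Gaussian and strongly log-concave targets appear in Bou-Rabee and Oberdörster (2024) and Balasubramanian (2026). Bou-Rabee et al. (2020) treat potentials that are strongly convex outside a ball, using a different momentum coupling.

For RWMH, spectral gaps under isoperimetric or Poincaré inequalities are due to Andrieu et al. (2024) and Liu and Tong (2026). The preprint arXiv:2612.42881 transfers Poincaré inequalities directly. We claim no novelty for that step.

Lemma 3.1 uses the truncation method of Fuk and Nagaev (1971). Lemma 3.2 plays the role of renewal remainder estimates such as that of Rogozin (1973), with reversibility in place of regular tails. The spectral step in Lemma 3.6 follows Roberts and Rosenthal (1997). Inefficiency of Markovian couplings was shown in other settings by Burdzy and Kendall (2000), Kumar and Ramesh (2001) and Bou-Rabee et al. (2026).

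## 5 Conclusion

The meeting time of coupled multinomial HMC inherits its tail from the marginal chain, for every tuning and every coupling of the HMC step. With a bounded Hessian, geometric tails occur exactly under a Poincaré inequality. Our upper bounds obtain meetings from the RWMH component. They do not capture the much better constants that Hamiltonian contraction can give on convex targets, and they do not distinguish the maximal coupling from the $W_2$-coupling. We also leave open whether the factor $\log d$ in the exponent is needed for independent residuals.

## A Technical Details for Section 3.2

Notation introduced inside a proof is local to that proof. Under Assumption 1, every bounded Lipschitz $f$ satisfies
$$
\int f^2|\nabla U|^2d\pi\le4\int|\nabla f|^2d\pi+2\beta d\int f^2d\pi.\tag{8}
$$
For compactly supported $f$, the left side equals $\int(2f\nabla f\cdot\nabla U+f^2\Delta U)\,d\pi$, and Young's inequality applies. Cutoffs and Fatou's lemma give the general case.

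### A.1 Proof of Lemma 3.3

Let $\xi\sim\mathcal N(0,I)$ and $u=s\nabla U(x)$. Set
$$
Z=\mathbb E(1-u\cdot\xi)_+\ge\max(1,|u|/\sqrt{2\pi}),
$$
$$
\tilde f(x)=Z^{-1}\mathbb E\big[f(x+s\xi)(1-u\cdot\xi)_+\big],\qquad D(x)^2=\mathbb E\big[(f(x+s\xi)-f(x))^2;\,u\cdot\xi<1\big].
$$
Cauchy–Schwarz gives $|\tilde f-f|\le D\sqrt{1+|u|^2}/Z\le3D$.

Write the expectations as integrals over $y=x+s\xi$. The integral kernel is locally Lipschitz in $x$, with Gaussian domination. Differentiating it along a unit vector $e$ gives, almost everywhere,
$$
\partial_e\tilde f(x)=\frac1{sZ}\mathbb E\Big[\big(f(x+s\xi)-\tilde f(x)\big)\big\{(\xi\cdot e)(1-u\cdot\xi)+u\cdot e-s^2\xi\cdot\nabla^2U(x)e\big\};\,u\cdot\xi<1\Big].
$$
On the indicated event, the first factor has $L^2$ norm at most $4D$. Since $\beta s^2\le1$, the second has norm at most $2+3|u|\le10Z$. So $|\nabla\tilde f|\le40D/s$.

Finally, $U(y)-U(x)\le\nabla U(x)\cdot(y-x)+\beta|y-x|^2/2$. The accepted part of $R(x,\cdot)$ therefore dominates $e^{-1}(1+\beta\sigma^2)^{-d/2}$ times the law of $x+s\xi$ restricted to $\{u\cdot\xi<1\}$. Hence $\|D\|\le J$. ∎

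The last step also shows that the RWMH acceptance probability is at least $a_*=(1+\beta\sigma^2)^{-d/2}/(2e)$ at every point.

### A.2 Proof of Lemma 3.4

We build an auxiliary process that meets surely. Each true transition will dominate $e^{-\mathrm{cost}}$ times the auxiliary one. By Jensen's inequality, the true meeting probability is then at least $\exp(-\mathbb E\sum\mathrm{cost})$.

**Approach.** At $(x_k,y_k)$, write $y_k-x_k=\sigma a_ke_k$ with $a_k\ge0$ and $|e_k|=1$. While $a_k\ge12\sqrt d$, put $b_k=1+8d/a_k$, so that $b_k+1\le a_k/4$. Move to $(x_k+\sigma\xi,y_k+\sigma\xi')$, where $\xi,\xi'$ are independent standard Gaussians conditioned on
$$
\xi\cdot e_k\in[b_k,b_k+1],\qquad-\xi'\cdot e_k\in[b_k,b_k+1],\qquad|\xi_\perp|^2,|\xi'_\perp|^2\le2d .
$$
Here $\perp$ denotes the component orthogonal to $e_k$. Then
$$
a_k^2/4\le a_{k+1}^2\le(a_k-2b_k)^2+8d\le(a_k-b_k)^2 .
$$
This phase lasts at most $a_0\le r/\sigma$ steps, and
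$$
\sum b_k\le a_0,\qquad\sum a_kb_k\le a_0^2,\qquad\sum b_k^2\le a_0+8d\log(1+a_0)\le9a_0+8d\log d.\tag{9}
$$

At the chosen proposals, the ratios $\gamma_{y_k}/\gamma_{x_k}$ and $\gamma_{x_k}/\gamma_{y_k}$, respectively, are at most $e^{-a_k^2/4}\le1/2$. The true joint proposal density is thus at least a quarter of the product density. Each conditioning event has probability at least $e^{-Cb_k^2}$, and $|\xi|^2,|\xi'|^2\le a_kb_k$. The probability that both proposals are accepted is at least the product of the two acceptance probabilities. We may therefore take
$$
\mathrm{cost}_k=\log(1/\alpha)+Cb_k^2+\beta\sigma^2a_kb_k+\sigma|\nabla U(x_k)\cdot\xi|+\sigma|\nabla U(y_k)\cdot\xi'| .
$$

Let $\Gamma$ be the maximum of $|\nabla U(x_k)|+|\nabla U(y_k)|$ over this phase, including its endpoint. For each chain, the increments along the directions $e_k$ have total length at most $2r$. The orthogonal increments form a martingale whose second moment is at most $r^2/4$, by $2d\le a_kb_k/4$ and (9). Doob's inequality gives
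$$
\mathbb E\Gamma\le C(\sqrt{\beta d}+\beta r).
$$
Given the past, $\xi_\perp$ and $\xi'_\perp$ are centred with covariance at most $I$. So the gradient terms have total expectation at most $3r\,\mathbb E\Gamma\le C(d+\beta r^2)$. With (9), the phase costs at most $C\Lambda(r)$ in expectation.

**Last step.** Once $a_k<12\sqrt d$, send both chains to $(x_k+y_k)/2+\sigma\xi$ with $\xi$ standard Gaussian. Relative to this law, $\min(\gamma_{x_k},\gamma_{y_k})$ has density $\exp(-a_k^2/8-a_k|\xi\cdot e_k|/2)$. The expected cost is at most
$$
\log(1/\alpha)+Cd+(r+\sigma)\mathbb E\Gamma+C\beta(r^2+\sigma^2d)\le C\Lambda(r).\qquad∎
$$

**Reflected residuals.** In this variant (Bou-Rabee et al., 2020; Jacob et al., 2020), unequal proposals satisfy $\xi'=\xi-2(\xi\cdot e_k)e_k$. In the approach phase, condition only on $\xi\cdot e_k\in[1,2]$. The proposals are then unequal with probability at least $1/2$, and $a_k$ drops by between $2$ and $4$.

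Take $\sigma=(\beta d)^{-1/2}$, $r\le32\sqrt{\kappa d/\beta}$ and fixed $\alpha$. There are $O(\sqrt\kappa\,d)$ steps, and the same martingale argument gives $\sigma\mathbb E\Gamma=O(\sqrt\kappa)$. Apart from its gradient terms, each step has expected cost $O(1)$. The last step is unchanged, so the total is $O(\kappa d)$.

### A.3 Proof of Lemma 3.5

An index $\ell$ in the window is selected with probability at most
$$
\min(1,e^{\mathcal E(z_0)-\mathcal E(z_\ell)})\le e^{s(\mathcal E(z_0)-\mathcal E(z_\ell))}.
$$
Hence $He^{sU}\le(L+1)(1-s)^{-d/2}e^{sU}$, and likewise $Re^{sU}\le2e^{sU}$. For $b$ large, Markov's inequality shows that $\mathbb P(\max_{i<j}U(X_i)>bj)$ decays geometrically in $j$. So does the probability that none of the first $j$ steps is an accepted RWMH move, which is at most $(1-\alpha a_*)^j$.

An accepted RWMH move from a state with $U\le bj$ has sub-probability law at most $(2\pi\sigma^2)^{-d/2}e^{bj}$ times the target. The kernel $K$ preserves this domination. Therefore $\pi_0K^j$ is the sum of a measure bounded by $Cje^{bj}\pi$ and a measure of mass at most $Ce^{-cj}$. It follows that
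$$
D_n\le Ce^{-cj}+Cje^{bj}\|K\|_{L^2_0}^{n-j}.
$$
Take $j=\lfloor\theta n\rfloor$ with $\theta>0$ small. ∎

### A.4 Proof of Lemma 3.6

**From tails to a spectral gap.** Suppose $\mathbb P(\tau>n)\le C\kappa_0^n$ with $\kappa_0<1$, and fix $\kappa_1\in(\kappa_0,1)$. The function
$$
V(x,y)=\sum_{n\ge0}\kappa_1^{-n}\|K^n(x,\cdot)-K^n(y,\cdot)\|_{\rm TV}
$$
is symmetric and satisfies the triangle inequality. The coupling inequality gives $\mathbb EV(\bar X_1)<\infty$.

Given $(X_0,Y_0)$, the law of $X_1$ has an absolutely continuous part, so $\mathbb P(X_1\ne Y_0)>0$. Thus $\bar KV(x,y)<\infty$ for some $x\ne y$. Through the independent residuals, $\bar K((x,y),\cdot)$ has a component with positive density on the product of the two open half-spaces bounded by the bisector of $x$ and $y$. So $V$ is finite almost everywhere on this product. By Fubini's theorem and the triangle inequality, there is $y_0$ with $V(\cdot,y_0)<\infty$ almost everywhere on $\mathbb R^d$.

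Let $f$ be bounded, centred and supported in $\{V(\cdot,y_0)\le k\}$ for some $k$. Then
$$
\langle f,K^{2n}f\rangle=\int f\,\big(K^{2n}f-K^{2n}f(y_0)\big)\,d\pi=O(\kappa_1^{2n}).
$$
The spectral measure of $f$ is therefore supported in $[-\kappa_1,\kappa_1]$. Such functions are dense in $L^2_0(\pi)$, so $\|K\|_{L^2_0}\le\kappa_1$.

**From the gap to Condition 1.** By mollification, it suffices to consider a smooth, bounded, centred $f$ with bounded gradient. Let $X\sim\pi$, let $X'$ be the next state, and let $P$ be the standard Gaussian vector used in the transition. Put
$$
E_r=\{|P|\le r,\ |\nabla U(X)|\le r\}.
$$
Since $(X,X')$ is exchangeable,
$$
\begin{aligned}
\langle f,(I-K)f\rangle&\le\mathbb E\big[(f(X')-f(X))^2;\,|f(X)|\ge|f(X')|\big]\\
&\le\mathbb E\big[(f(X')-f(X))^2;E_r\big]+4\,\mathbb E\big[f(X)^2;E_r^c\big].
\end{aligned}
$$

The point $X'$ is joined to $X$ along some of the $2L+1$ segments $u\mapsto X+u\sigma P$ and $u\mapsto q_\ell+u\varepsilon p_{\ell+1/2}$, where $-L\le\ell<L$ and $u\in[0,1]$. For a fixed segment and a fixed $u$, this point is the position component of $\Psi(X,P)$, where $\Psi$ is a composition of shears. In particular, $\Psi$ is a volume-preserving bijection.

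On $E_r$, Assumption 1 bounds the segment lengths and $\mathcal E\circ\Psi-\mathcal E$ by a constant $C_r$. A change of variables shows that the expectation on $E_r$ of $|\nabla f|^2$ at such a point is at most $e^{C_r}\|\nabla f\|^2$. By Cauchy–Schwarz along the segments, the first term above is at most $C_r'\|\nabla f\|^2$.

Markov's inequality and (8) bound the second term. Altogether,
$$
(1-\kappa_1)\|f\|^2\le C_r'\|\nabla f\|^2+4r^{-2}\big[(d+2\beta d)\|f\|^2+4\|\nabla f\|^2\big].
$$
For large $r$, the multiple of $\|f\|^2$ on the right is absorbed on the left. ∎

## B Proof of Proposition 3.1

We choose constants in this order: a large integer $m$, a large $\omega$, a small $T_0$, a small $\theta$, a large $B$, a small $c$, and a large $d_0$. The constants $c_0,C_0$ depend on none of these. The constants $C$, and those in $O(\cdot)$, may depend on $m$ and $\omega$ only. An event is *rare* if its probability is at most $e^{-c'd}$ for large $d$, where $c'>0$ depends only on $m,\omega,T_0$.

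Set
$$
a=m^3/\omega,\qquad\eta=m^{-7},\qquad\rho=m^{-3}\sqrt d/\omega,
$$
and assume $4a(1+m)\le1$. Note that $a\eta\sqrt d=\rho/m$. We write $\|z\|_*=d^{-1/2}\sum_j|z_j|\le|z|$. Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product.

### B.1 The target

We use the theorem of Garnaev and Gluskin (1984). With probability at least $2/3$, all vectors $z$ in a uniformly random subspace of $\mathbb R^d$ of codimension $n$ satisfy
$$
|z|\le C_0\sqrt{\log(ed/n)/n}\,\|z\|_1 .
$$
Apply it to the range and the kernel of a uniformly random orthogonal projection $\Pi$ of rank $\lfloor d/m\rfloor$. The diagonal entries of $\Pi$ are beta variables, and all are at most $2/m$ with probability tending to one. We can therefore fix $\Pi$ such that, for an absolute $k\ge1$ and all $z$ and $j$,
$$
|\Pi z|\le k\|\Pi z\|_*,\qquad|z-\Pi z|\le km^{2/3}\|z-\Pi z\|_*,\qquad\Pi_{jj}\le2/m.\tag{10}
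$$
Up to normalisation, define
$$
U(x)=\tfrac12x^\top Mx+\sum_jw(x_j),\qquad M=I+m\Pi,\qquad w(u)=\log(1+a\cos\omega u).
$$
The Hessian is bounded by a constant $\beta_*$ that does not depend on $d$.

For the Poincaré constant we use the decomposition of Bauerschmidt and Bodineau (2019). Since $M=(1+m)I-m(I-\Pi)$, the target is a mixture over $h\in\ker\Pi$ of the product measures
$$
\pi_h(x)=Z(h)^{-1}\prod_j\exp\big(h_jx_j-(1+m)x_j^2/2-w(x_j)\big).
$$
The mixing law has potential $|h|^2/(2m)-\log Z(h)$.

By bounded perturbation and tensorisation, each $\pi_h$ has Poincaré constant at most $C_1=(1+a)/((1-a)(1+m))$. In particular its covariance is at most $C_1I$. So the mixing law is $(1/m-C_1)$-strongly log-concave, and $|\nabla_h\pi_h(f)|^2\le C_1^2\,\pi_h(|\nabla f|^2)$. The law of total variance gives
$$
C_P\le C_1+\frac{C_1^2}{1/m-C_1}=\frac1{1/C_1-m}\le2 .
$$

Call $x$ *typical* if
$$
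|Mx|\le3\sqrt d,\qquad\operatorname{dist}\big(Mx,[-m^{1/7},m^{1/7}]^d\big)\le\eta\sqrt d,
$$
$$
\Big|\sum_j\cos\omega x_j\Big|\le\eta d,\qquad\#\{j:|\sin\omega x_j|\le m^{-2}\}\le2m^{-2}d .
$$

First let $x\sim\mathcal N(0,M^{-1})$. The entries of $Mx$ have variance at most $3$. For large $m$, the first two left-hand sides thus have means at most $\sqrt{3d}$ and $\eta\sqrt d/2$, and Gaussian concentration applies to both.

For the other two conditions, write $x=x^\circ+\xi/\sqrt{1+m}$ with $\xi$ standard Gaussian and independent of $x^\circ$. Given $x^\circ$, the phases $\omega x_j$ modulo $2\pi$ are independent. As $\omega\to\infty$ they approach the uniform law in total variation, uniformly in $x^\circ$, so Hoeffding's inequality applies.

Thus $x$ is atypical with probability at most $Ce^{-c_md}$, where $c_m>0$ depends only on $m$. The density of $\pi$ relative to this Gaussian is at most $e^{3ad}$. For large $\omega$, atypical points are therefore rare under $\pi$. The same comparison and the Gaussian small-ball bound show that $\{|x-y|\le2\rho\}$ is rare under $\pi\otimes\pi$.

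For typical $x$ and any vector $e$ with $\|e\|_\infty\le2a$, the second condition gives
$$
|e\circ Mx|\le m^{1/7}|e|+\rho.\tag{11}
$$

### B.2 A convex measure of separation

Let $\varphi(u)=u+(a/\omega)\sin\omega u$. This is the scale function of the one-dimensional potential $w$, meaning that $\varphi''=w'\varphi'$. For a pair $(x,y)$, put
$$
Z=\varphi(x)-\varphi(y),\qquad b=\varphi'(x),\qquad b'=\varphi'(y),\qquad u=|b-b'|,
$$
$$
F(Z)=|Z|^2+6k\rho\,\|Z-\Pi Z/2\|_* .
$$
Let $s=d^{-1/2}\operatorname{sign}(Z-\Pi Z/2)$ and $\zeta=2Z+6k\rho(I-\Pi/2)s$. Convexity of the norm gives, for every $Z'$,
$$
F(Z')-F(Z)\ge\zeta\cdot(Z'-Z)+|Z'-Z|^2.\tag{12}
$$

Until Section B.5, assume that $x,y$ are typical and $\rho^2/4\le F(Z)\le\rho^2$. Then $c_0\rho\le|Z|\le\rho$ and $|\zeta|\le8k\rho$.

By the first inequality of (10),
$$
-s\cdot\Pi Z/2=\|Z-\Pi Z/2\|_*-s\cdot Z\ge|\Pi Z|/(2k)-2\|Z\|_* .
$$
Hence $-\zeta\cdot\Pi Z\ge\rho|\Pi Z|-12k\rho\|Z\|_*$. The second inequality of (10) gives $|\Pi Z|\ge|Z|/(2km^{2/3})-\|Z\|_*$. Therefore
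$$
-\zeta\cdot MZ\ge(c_0m^{1/3}-C_0)\rho^2-C_0\rho\,m\|Z\|_* .
$$

To bound $\|Z\|_*$, split the coordinates into three groups.

- Those with $|\sin\omega x_j|\le m^{-2}$ contribute at most $\sqrt2\rho/m$, by typicality and Cauchy–Schwarz.
- Those with $\omega|Z_j|>m^{-2}/4$ contribute at most $4m^2\omega|Z|^2/\sqrt d\le4\rho/m$.
- For the others, $|\sin|\ge m^{-2}/2$ between $\omega x_j$ and $\omega y_j$, so $|b_j-b'_j|\ge m|Z_j|/4$. They contribute at most $4u/m$.

Thus $m\|Z\|_*\le6\rho+4u$, and
$$
-\zeta\cdot MZ\ge(c_0m^{1/3}-C_0)\rho^2-C_0\rho u.\tag{13}
$$

### B.3 One coupled transition

A transition $x\to x'$ involves a standard Gaussian vector $p$ and a signed time $t$. We set $t=\ell\varepsilon$ for HMC, $t=\sigma$ for an accepted RWMH move, and $t=0$ for a rejected one. For large $d$, always $|t|\le T_0$.

Under any coupling, we can attach $(p,t)$ to $x'$ and $(p',t')$ to $y'$ by sampling from their conditional laws. Nothing below uses the dependence between the two, or any independence of $t$ and $p$.

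Let $\vartheta(r)=(1+|r|)\min\{1,T_0(1+|r|)\}$. Call the transition *good* if
$$
|p|\le2\sqrt d,\qquad\sum_j\vartheta(p_j)^2\le T_0d,
$$
$$
\Big|\sum_jb_j^2(p_j^2-1)\Big|\le T_0d,\qquad\Big|\sum_jb_jb_j'(p_j^2-1)\Big|\le T_0d,
$$
and the same holds for $p'$ with $b,b'$ exchanged. For small $T_0$ we have $\mathbb E\vartheta(p_j)^2\le C_0T_0^2\le T_0/2$. By Bernstein's inequality, failure of goodness is rare, uniformly in $(x,y)$.

For $\ell>0$, the leapfrog positions satisfy
$$
q_\ell=x+\ell\varepsilon p-\tfrac{\ell\varepsilon^2}2\nabla U(x)-\varepsilon^2\sum_{i=1}^{\ell-1}(\ell-i)\nabla U(q_i),
$$
and symmetrically for $\ell<0$. Also $|\nabla U(x)|\le C\sqrt d$. Put $h_t=tp-t^2w'(x)/2$. On a good transition,
$$
\big|x'-(x+h_t-\tfrac{t^2}2Mx)\big|\le C\big(|t|^3+\min(t^2,1/d)\big)\sqrt d,\tag{14}
$$
where the second term covers RWMH moves. Taylor's formula gives
$$
|\varphi(x_j+h_{t,j})-\varphi(x_j)-tb_jp_j|\le C|t|\vartheta(p_j).
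$$
It follows that
$$
|\varphi(x')-\varphi(x)-t\,b\circ p|\le C|t|\sqrt{T_0d}.\tag{15}
$$
The bounds (14) and (15) use only typicality and goodness.

**The quadratic term in (12).** Let $Z'=\varphi(x')-\varphi(y')$, $S=\max(|t|,|t'|)$ and $\Delta=\big||t|-|t'|\big|$. By (15), goodness and $2|p_jp_j'|\le p_j^2+p_j'^2$,
$$
|Z'-Z|^2\ge\big||t|b-|t'|b'\big|^2-C\sqrt{T_0}\,S^2d .
$$
Substitute $b=1+a\cos\omega x$ and $b'=1+a\cos\omega y$. Typicality gives
$$
\big||t|b-|t'|b'\big|^2\ge\Delta^2d-4a\eta S\Delta d+\tfrac12S^2u^2-a^2\Delta^2d .
$$
Since $a\eta\sqrt d\le\rho$ and $a^2\le1/4$,
$$
|Z'-Z|^2\ge\tfrac12\Delta^2d+S^2\big(\tfrac12u^2-16\rho^2-C\sqrt{T_0}\,d\big).\tag{16}
$$

**The linear term in (12).** For deterministic $t\in[-T_0,T_0]$, let
$$
\psi_j(t)=\frac{\varphi(x_j+h_{t,j})-\varphi(x_j)}t,
$$
extended continuously to $t=0$. This function is $2$-Lipschitz in $p_j$, and $|\partial_t\psi_j|\le C(1+p_j^2)$. The identity $\varphi''=w'\varphi'$ gives $\mathbb E\psi_j(t)=O(t^2)$. Define
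$$
N_t=\sum_j\zeta_j\big(\psi_j(t)-\mathbb E\psi_j(t)\big),\qquad W=d^{-1/2}\sup_{|t|\le T_0}|N_t| .
$$
The coordinates of $p$ are independent, so $\mathbb E|N_0|$ and $\mathbb E|\partial_tN_t|$ are at most $C|\zeta|$. Hence $\mathbb EW\le C$. Moreover $W$ is a $C$-Lipschitz function of $p$, so $\mathbb Ee^{W^2/C}\le2$. The supremum lets us use the random time $t$:
$$
\zeta\cdot(\varphi(x+h_t)-\varphi(x))\ge-|t|\sqrt d\,W-C|t|^3d .
$$

Next, by the mean value theorem,
$$
\varphi(x+h_t-\tfrac{t^2}2Mx)-\varphi(x+h_t)=-\tfrac{t^2}2\,\tilde b\circ Mx,
$$
with $\|\tilde b-b\|_\infty\le2a$ and $|\tilde b-b|\le C|t|\sqrt d$. Using (11) and (14),
$$
\zeta\cdot(\varphi(x')-\varphi(x))\ge-\tfrac{t^2}2\,\zeta\cdot(b\circ Mx)-C_0t^2\rho^2-|t|\sqrt d\,W-C|t|^3d-C .
$$
The same bound holds for $y$, with $-\zeta$ in place of $\zeta$ and a variable $W'$.

Add the two bounds, and replace both $t^2$ and $t'^2$ by $S^2$ in their leading terms. This costs at most
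$$
4S\Delta|\zeta|\sqrt d\le\tfrac12\Delta^2d+C_0S^2\rho^2 .
$$
Also, by (11) and $4a(1+m)\le1$,
$$
|b\circ Mx-b'\circ My-MZ|\le m^{1/7}u+2\rho .
$$

**Combining the terms.** By (12), (13) and (16), a good transition satisfies
$$
F(Z')-F(Z)\ge S^2\Big[(c_0m^{1/3}-C_0)\rho^2+\tfrac12u^2-C_0m^{1/7}\rho u-C\sqrt{T_0}\,d\Big]-S\sqrt d\,(W+W')-C .
$$
Minimising over $u$, the bracket is at least
$$
(c_0m^{1/3}-C_0m^{2/7})\rho^2-C\sqrt{T_0}\,d .
$$
This exceeds $\rho^2$ once $m$ is large and $T_0$ is small. Since $d/\rho^2$ is a constant,
$$
F(Z')-F(Z)\ge\tfrac12t^2\rho^2-C(1+W^2+W'^2).\tag{17}
$$

### B.4 The sampler moves

We claim that, from a typical $x$,
$$
\mathbb P\big(|t|\ge B/(8\sqrt d)\big)\ge1/64.\tag{18}
$$
Let $n=\lceil B/(8\varepsilon\sqrt d)\rceil$. Either $n=1$, or $n\varepsilon\le B/(4\sqrt d)$ and $L\ge4n$. In both cases every window contains at least $n$ indices with $n\le|\ell|<2n$.

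If $|\mathcal E(z_\ell)-\mathcal E(z_0)|\le1$ for all $|\ell|<2n$, an index with $|\ell|\ge n$ is selected with probability at least $1/(1+2e^2)>1/16$. As $\alpha\le1/2$, it suffices to prove this energy bound with probability at least $1/2$.

Consider one leapfrog step from $q$ with displacement $\delta$, and let $g,g'$ be the gradients at its two ends. Its energy change is
$$
\sum_j\Big[w(q_j+\delta_j)-w(q_j)-\tfrac{\delta_j}2\big(w'(q_j)+w'(q_j+\delta_j)\big)\Big]+\tfrac{\varepsilon^2}8\big(|g'|^2-|g|^2\big).
$$

*Case $n\ge2$.* With probability at least $1/2$, we have $|p|\le2\sqrt d$ and $\|p\|_3^3\le10d$. The half-step momenta for $|\ell|<2n$ then differ from $p$ by at most $CB$ in Euclidean norm. For large $d$, each step changes the energy by at most $C\varepsilon^3d$. The total is at most $CB\varepsilon^2\sqrt d\le CBc^2\le1$.

*Case $n=1$.* Here $\delta=\pm\varepsilon p-\varepsilon^2g/2$ with $|g|\le C\sqrt d$. Taylor expansion writes the energy change as
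$$
\pm\varepsilon^3\Big[-\tfrac1{12}\sum_jw'''(x_j)p_j^3+\tfrac14\,g\cdot\nabla^2U(x)p\Big]
$$
plus a remainder whose expected absolute value is $O(\varepsilon^4d+\varepsilon^6d^{3/2}+\varepsilon^8d^2)$. The bracket is centred with variance $O(d)$. For small $c$, the expected absolute energy change is at most $1/4$ for each sign. Markov's inequality completes the proof of (18).

### B.5 Completing the proof

By (17) and Cauchy–Schwarz,
$$
\mathbb E\big[e^{-\theta(F(Z')-F(Z))};\text{good}\big]^2\le\mathbb E\big[e^{-\theta t^2\rho^2}\big]\;\mathbb E\big[e^{2\theta C(1+W^2+W'^2)}\big].
$$
The marginal bounds on $W$ and $W'$ allow us to choose $\theta$ so that the last factor is at most $1.01$. By (18), the other factor is at most $63/64+e^{-\theta B^2\rho^2/(64d)}$, which is below $0.99$ for large $B$. The left side is therefore at most $1$.

If instead $x,y$ are typical and $F(Z)>\rho^2$, then (15) gives $|Z'-Z|\le CT_0\sqrt d$ on a good transition. For small $T_0$ this forces $F(Z')\ge\rho^2/2$.

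Let $F_i$ be the value of $F$ at $\bar X_i$. Let $E_n$ be the event that $F_0>\rho^2$ and that, for every $i<n$, both states of $\bar X_i$ are typical, $F_i\ge\rho^2/4$, and the next transition is good. By induction, the two preceding paragraphs give
$$
\mathbb E[e^{-\theta F_n};E_n]\le(n+1)e^{-\theta\rho^2/2}.
$$
Hence $\mathbb P(E_n,\,F_n<\rho^2/4)\le(n+1)e^{-\theta\rho^2/4}$.

Both chains are stationary, so an atypical state or a bad transition at a given time is rare. The event $\{F_0\le\rho^2\}$ is rare too, since it implies $|X_1-Y_0|\le2\rho$. Meeting requires $F=0$, and $\rho^2$ is a constant multiple of $d$. A union bound gives
$$
\mathbb P(\tau\le n)\le C_0n^2e^{-c'd}
$$
for some $c'>0$ that does not depend on $c$. Taking $n=\lfloor e^{cd}\rfloor$ with $c\le c'/4$ and $d_0$ large proves the proposition. ∎
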